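\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem*{condN}{Condition N}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vc}{Vec}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{A Short Proof of the Convergence Rates of Iterative Least Squares for the Large-dimensional Matrix Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative least squares estimates the loadings of a matrix factor model without decomposing any large matrix. He, Zhao and Zhou (2023) gave recurrence formulas for its error at every iteration. In this paper, we derive them from one second-moment inequality and an elementary bound for polar factors. Our bounds are sharper and are uniform over the iterations, and the rates for factors and common components follow. The original calculations take one row factor and one column factor. With several factors in both directions, we show that the printed theorem is false, because the first column update can lose a loading direction permanently. Our proof covers all factor numbers whenever that update is consistent. Consistency is automatic if either factor number is one, holds for generic weights, and always holds after a one-line change to the algorithm.
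\end{abstract}

\noindent\textbf{Keywords:} Convergence rate; Least squares; Matrix factor model; Polar decomposition.

\section{Introduction}

Factor models summarize a large panel of time series by a few latent series. When each observation is a $p_1\times p_2$ table, Wang, Liu and Chen (2019) introduced the model
\begin{equation}\label{model}
X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,
\end{equation}
with loadings $R\in\mathbb R^{p_1\times k_1}$ and $C\in\mathbb R^{p_2\times k_2}$, factors $F_t$ and errors $E_t$. Chen and Fan (2023) estimated the loadings by principal components, and Yu et al.\ (2022) improved the rates by projecting the data first. He, Zhao and Zhou (2023), henceforth HZZ, replaced the eigen-analysis by alternating least squares, started from diversified weights as in Fan and Liao (2022). Their main result, Theorem 3.4, bounds the loading errors at each iteration in terms of the preceding errors. Their Theorems 3.1 and 3.2 start this recurrence, and their Theorems 3.3 and 3.5 treat the factors and common components. The proofs expand four different updates term by term and rely on seven auxiliary lemmas. We know of no other proof for this algorithm.

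Related iterations have been studied for tensors. Kroonenberg and De Leeuw (1980) and Li, Wang and Yang (2026) considered the numerical convergence of alternating subspace iteration. Zhang and Xia (2018), Luo et al.\ (2021) and Han et al.\ (2024) obtained error bounds for iterations that compute a singular subspace at each step. From the last three papers we borrow the idea of splitting an iterate along the true subspace and its complement, so that the induction runs on a single event. The use of matrix norms to shorten factor-model proofs follows Bai and Ng (2020).

In this article, we observe that the noise in every update is a contraction of one matrix, the sample cross moment of the errors and the data. After subtracting the error covariance, whose spectral norm is bounded, we need only the Frobenius norms of a few fixed projections of that matrix. No expectation involving an iterate is ever taken. The contributions are as follows. Firstly, one probabilistic lemma handles the row and column updates, at the first step and at all later steps. Secondly, the two remainders in HZZ's recurrence, which have five and seven terms, shrink to one term each. Thirdly, we treat general factor numbers. HZZ reduce to $k_1=k_2=1$, but this reduction loses generality: their Theorems 3.2 and 3.4 fail in an example with $k_1=k_2=2$. We therefore prove the recurrence whenever the first column estimate is consistent, and show when this is so.

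The article is arranged as follows. Section 2 states the algorithm and the rates. Section 3 examines the first column update, and Section 4 concludes. The supplementary materials contain all proofs and use no result of HZZ.

We close with notation. Put $p=p_1p_2$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The smallest singular value is $\nu_{\min}$, and $\iota_i$ is the $i$-th coordinate vector. The polar factor of a tall or square matrix is $\pol(M)=M(M^\top M)^{-1/2}$. If $M$ is rank deficient, any polar factor with orthonormal columns may be taken. We write $x\lesssim y$ if $x$ is at most a constant multiple of $y$, where the constant depends only on those in the assumptions. Limits are taken as $\min\{T,p_1,p_2\}\to\infty$ with $k_1,k_2$ fixed and known.

\section{Convergence Rates of the Iterative Least Squares Estimators}

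In this section, we recall the estimators and then state their rates.

\subsection{The Algorithm}

Start from weight matrices $\hat R^{(0)}=W_1\in\mathbb R^{p_1\times k_1}$ and $\hat C^{(0)}=W_2\in\mathbb R^{p_2\times k_2}$. For $s\ge0$, HZZ's algorithm computes $\hat F_t^{(s+1)}=\hat R^{(s)\top}X_t\hat C^{(s)}/p$ and then
\begin{equation}\label{alg}
\hat R^{(s+1)}=\sqrt{p_1}\,\pol\Big(\sum_tX_t\hat C^{(s)}\hat F_t^{(s+1)\top}\Big),\qquad
\hat C^{(s+1)}=\sqrt{p_2}\,\pol\Big(\sum_tX_t^\top\hat R^{(s+1)}\hat F_t^{(s+1)}\Big).
\end{equation}
The common component $S_t=RF_tC^\top$ is estimated by $\hat S_t^{(s+1)}=\hat R^{(s)}\hat F_t^{(s+1)}\hat C^{(s)\top}$. For $s\ge1$, we align the estimators by $\hat H_r^{(s)}=p_1(\hat R^{(s)\top}R)^{-1}$ and $\hat H_c^{(s)}=p_2(\hat C^{(s)\top}C)^{-1}$, and set
\[
w_r^{(s)}=\frac1{p_1}\|\hat R^{(s)}-R\hat H_r^{(s)}\|_F^2,\qquad
w_c^{(s)}=\frac1{p_2}\|\hat C^{(s)}-C\hat H_c^{(s)}\|_F^2 .
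\]
In each theorem below, the inverses concerned exist with probability tending to one.

\subsection{Theoretical Properties}

Let $H_1=W_1^\top R/p_1$, $H_2=W_2^\top C/p_2$ and $\nu_i=\nu_{\min}(H_i)$. Write $e_{t,\ell}$, $\ell\le p$, for the entries of $\Vc(E_t)$, and define
\[
\cS_1(G)=\frac1T\sum_tF_tGF_t^\top,\qquad \cS_2(G)=\frac1T\sum_tF_t^\top GF_t .
\]
The following assumptions, with a constant $c$, are in force throughout.

\begin{asmp}\label{A1}
For $i=1,2$, $\|W_i\|_{\max}\le c$, $\|H_i\|_2\le c\nu_i$ and $p_i\nu_i^2\to\infty$. Also $T\nu_2^2\to\infty$.
\end{asmp}

\begin{asmp}\label{A2}
$R^\top R=p_1I$, $C^\top C=p_2I$, and $\|R\|_{\max}$, $\|C\|_{\max}$, $\E\|F_t\|_F^4$ are at most $c$. For $i=1,2$, $\cS_i(I)$ converges in probability to a positive definite matrix $\Sigma_i$.
\end{asmp}

\begin{asmp}\label{A3}
The errors are centered. For all $t,\ell,m$,
\[
\text{(1)}\ \sum_{\ell'}|\E e_{t,\ell}e_{t,\ell'}|\le c,\qquad
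\text{(2)}\ \sum_{t',\ell',m'}|\Cov(e_{t,\ell}e_{t,m},\,e_{t',\ell'}e_{t',m'})|\le c .
\]
\end{asmp}

\begin{asmp}\label{A4}
For deterministic unit vectors $u,v$, $\ \E\|T^{-1/2}\sum_t(u^\top E_tv)F_t\|_F^2\le c$.
\end{asmp}

All of these are among the hypotheses of HZZ's Section 3.2. We treat the weights as deterministic. For random weights the assumptions are understood conditionally on $W_1,W_2$, as in HZZ's moment calculations. We begin with the first row update.

\begin{theorem}\label{T1}
The matrix $\hat H_r^{(1)}$ is asymptotically orthogonal, and
\[
w_r^{(1)}=O_p\Big(\frac1{Tp_2\nu_2^2}+\frac1{p^2\nu_1^2\nu_2^4}\Big).
\]
\end{theorem}

This is HZZ's Theorem 3.1 with its term $1/(Tp\nu_1^2\nu_2^4)$ removed. The first column update needs a condition saying that it would be well posed in the absence of noise.

\begin{condN}
With $Q=\pol\{\cS_1(H_2^\top H_2)H_1^\top\}H_1/\nu_1$, we have $1/\nu_{\min}\{\cS_2(Q)\}=O_p(1)$.
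\end{condN}

Section 3 shows that Condition N is automatic in the case computed by HZZ, and that it cannot be dropped in general.

\begin{theorem}\label{T2}
Under Condition N, $\hat H_c^{(1)}$ is asymptotically orthogonal, and
\begin{equation}\label{c1}
w_c^{(1)}=O_p\Big(\frac1{Tp_1}+\frac1{p^2\nu_1^2\nu_2^2}+\frac{w_r^{(1)}}T\Big).
\end{equation}
Suppose also that the vectors $\xi_\ell=T^{-1/2}\sum_te_{t,\ell}\Vc(F_t)$ satisfy
\begin{equation}\label{xi}
\max_{\ell,m}\sum_{\ell',m'}\|\Cov(\xi_\ell\otimes\xi_m,\,\xi_{\ell'}\otimes\xi_{m'})\|_{\max}\le c .
\end{equation}
Then
\begin{equation}\label{c1fine}
w_c^{(1)}=O_p\Big(\frac1{Tp_1}+\frac1{p^2\nu_1^2\nu_2^2}+\frac1{T^2p_2^2\nu_2^2}+\frac1{Tp\nu_1^2\nu_2^2}\Big).
\end{equation}
\end{theorem}

The rate \eqref{c1fine} is that of HZZ's Theorem 3.2, and \eqref{xi} is their Assumption 3.4(3). They print the norm outside the sum, but they apply the bound to weighted partial sums, so we read it as absolute summability. Nothing else in this paper uses \eqref{xi}. We now state the main theorem.

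\begin{theorem}\label{T3}
Suppose that $\hat C^{(1)}$ is consistent, that is, $\min_H\|\hat C^{(1)}-CH\|_F^2/p_2=o_p(1)$, as holds under Condition N. Then, uniformly in $s\ge1$, $\hat H_r^{(s)}$ and $\hat H_c^{(s)}$ are asymptotically orthogonal and
\[
w_r^{(s+1)}=O_p\Big(\frac1{Tp_2}+\frac1{p^2}+\frac{w_c^{(s)}}T\Big),\qquad
w_c^{(s+1)}=O_p\Big(\frac1{Tp_1}+\frac1{p^2}+\frac{w_r^{(s+1)}}T\Big).
\]
\end{theorem}

Uniformity means that one event of probability tending to one, and one $O_p(1)$ multiplier, serve for all $s$. The bounds therefore also hold at a data-dependent stopping time. In HZZ's Theorem 3.4, the last terms of the two bounds are replaced by the larger quantities
\begin{align*}
\gamma_r^{(s+1)}&=\frac{w_c}T+\frac{w_r}{p_2^2}+\frac{w_rw_c}{p_2}+w_rw_c^2+\frac{w_c^2}{p_1^2},\\
\gamma_c^{(s+1)}&=\frac{w_r^+}T+\frac{w_r}{Tp_2}+\frac{w_c}{p_1^2}+\frac{w_rw_c}{p_1}+\frac{w_rw_c}T+w_rw_r^+w_c+\frac{w_rw_r^+}{p_2^2},
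\end{align*}
where $w_r=w_r^{(s)}$, $w_c=w_c^{(s)}$ and $w_r^+=w_r^{(s+1)}$. Consistency of $\hat C^{(1)}$ is part of what their Theorem 3.2 asserts. Thus Theorem \ref{T3} yields their recurrence in every model for which their starting step is correct. The next theorem concerns the factors and common components.

\begin{theorem}\label{T4}
Assume Condition N, and let $\theta=p^{-1/2}+(Tp_1)^{-1/2}+(Tp_2)^{-1/2}$. For any fixed $s\ge1$ and any $t,i,j$,
\begin{equation}\label{fac}
\big\|\hat F_t^{(s+1)}-(\hat H_r^{(s)})^{-1}F_t(\hat H_c^{(s)})^{-\top}\big\|_F
=O_p\Big\{\Big(p_1^{-1/2}+\sqrt{w_r^{(s)}}\Big)\Big(p_2^{-1/2}+\sqrt{w_c^{(s)}}\Big)\Big\}.
\end{equation}
For $s=1$, this is $O_p\{p^{-1/2}+1/(\sqrt Tp_1)+1/(\sqrt Tp_2\nu_2)+1/(p\nu_1\nu_2^2)\}$. Moreover,
\[
|\hat S^{(2)}_{t,ij}-S_{t,ij}|=O_p\Big(\theta+\frac1{\sqrt{Tp_2}\,\nu_2}+\frac1{p\nu_1\nu_2^2}\Big),\qquad
|\hat S^{(s+1)}_{t,ij}-S_{t,ij}|=O_p(\theta)\quad(s\ge2).
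\]
\end{theorem}

Since $\nu_i\lesssim1$, these bounds imply those of HZZ's Theorems 3.3 and 3.5. In the entrywise bound of their Theorem 3.5, we read $w_r^{(s)}$ and $w_c^{(s)}$ as the rates in their Theorem 3.4, as their proof does.

\section{The First Column Update}

In this section, we examine Condition N. The difficulty is that $\hat F_t^{(1)}$ is expressed in the basis $W_1$, while the first column update pairs it with $\hat R^{(1)}$. The matrix $Q$ measures the mismatch. It equals one when $k_1=1$, but in general its quadratic form can vanish. The first proposition shows that this is exceptional and can be avoided.

\begin{proposition}\label{P1}
Condition N holds in each of the following cases.
\begin{enumerate}
\item[(1)] $T^{-1}\sum_t\Vc(F_t)\Vc(F_t)^\top\to\Sigma_2\otimes\Sigma_1/\tr\Sigma_1$ in probability. This is automatic if $\min\{k_1,k_2\}=1$.
\item[(2)] $\|H_1\|_2/\nu_1\to1$.
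\item[(3)] $T^{-1}\sum_t\Vc(F_t)\Vc(F_t)^\top$ has a nonrandom limit in probability, $H_i/h_i$ tends to an invertible $\bar H_i$ for some scalars $h_i>0$, and $\bar H_1$ avoids a Lebesgue null set determined by the other two limits.
\end{enumerate}
Furthermore, if $\hat C^{(1)}$ is computed with $\hat R^{(1)\top}X_tW_2/p$ in place of $\hat F_t^{(1)}$, then \eqref{c1} and the conclusion of Theorem \ref{T3} hold under Assumptions \ref{A1}--\ref{A4} alone.
\end{proposition}

For the unmodified algorithm, some condition is necessary.

\begin{proposition}\label{P2}
There is a model with $k_1=k_2=2$, satisfying all hypotheses of HZZ's Theorems 3.1--3.5, in which every update \eqref{alg} has full rank and
\[
\min_H\|\hat C^{(s)}-CH\|_F^2/p_2=1\qquad\text{for every }s\ge1 .
\]
\end{proposition}

This contradicts their Theorem 3.2. It also contradicts their Theorem 3.4 at $s=1$. Indeed, $w_r^{(1)}=o_p(1)$, and the other errors are $O_p(1)$ for any asymptotically orthogonal alignment, so $\gamma_c^{(2)}=o_p(1)$.

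\section{Discussion}

We have obtained the rates of iterative least squares from one second-moment inequality, and have located the one step at which several factors behave differently from a single factor. Recomputing the factors once, before the first column update, removes the difficulty. Our proof uses the full strength of Assumption \ref{A3}(2), which HZZ impose but Yu et al.\ (2022) do not. We have not revisited HZZ's separate results on over-specified factor numbers and on their eigenvalue-ratio estimator.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118, 1038--1055.
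\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117, 909--924.
\item Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. \emph{Ann. Statist.} 52, 2641--2667.
\item He, Y., Zhao, R. and Zhou, W.-X. (2023). An efficient iterative least squares algorithm for large-dimensional matrix factor model via random projection. arXiv:2301.00360.
\item Kroonenberg, P. M. and De Leeuw, J. (1980). Principal component analysis of three-mode data by means of alternating least squares algorithms. \emph{Psychometrika} 45, 69--97.
\item Li, R.-C. (1995). New perturbation bounds for the unitary polar factor. \emph{SIAM J. Matrix Anal. Appl.} 16, 327--332.
\item Li, R.-C., Wang, L. and Yang, M. (2026). Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793.
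\item Li, W. and Sun, W. (2002). Perturbation bounds of unitary and subunitary polar factors. \emph{SIAM J. Matrix Anal. Appl.} 23, 1183--1193.
\item Luo, Y., Raskutti, G., Yuan, M. and Zhang, A. R. (2021). A sharp blockwise tensor perturbation bound for orthogonal iteration. \emph{J. Mach. Learn. Res.} 22; arXiv:2008.02437.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208, 231--248.
\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229, 201--217.
\item Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 7311--7338.
\end{list}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Materials\end{center}

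\noindent Theorem \ref{T1}, the bound \eqref{c1} and Theorem \ref{T3} need only Lemmas \ref{noise} and \ref{polar}. Lemma \ref{extra} serves for \eqref{c1fine} and Theorem \ref{T4}.

\section{Proofs of the Theorems}

Put $U=R/\sqrt{p_1}$, $V=C/\sqrt{p_2}$, $N_t=E_t/\sqrt p$ and $Y_t=X_t/\sqrt p=UF_tV^\top+N_t$. Rescale the iterates as
\[
U_0=\frac{W_1}{\nu_1\sqrt{p_1}},\quad V_0=\frac{W_2}{\nu_2\sqrt{p_2}},\qquad
U_s=\frac{\hat R^{(s)}}{\sqrt{p_1}},\quad V_s=\frac{\hat C^{(s)}}{\sqrt{p_2}}\quad(s\ge1),
\]
and let $A_s=U^\top U_s$ and $B_s=V^\top V_s$. By Assumption \ref{A1}, $A_0=H_1^\top/\nu_1$ and $B_0=H_2^\top/\nu_2$ have singular values in $[1,c]$, while $\|U_0\|_F\lesssim1/\nu_1$ and $\|V_0\|_F\lesssim1/\nu_2$.

For $s\ge1$, define $d_s=\|U_s-UA_s\|_F=\min_H\|U_s-UH\|_F$ and $d_s'=\|V_s-VB_s\|_F$. Note that $\hat H_r^{(s)}=A_s^{-\top}$. If $\sigma_j\le1$ are the singular values of $A_s$, expanding the squares gives $d_s^2=\sum_j(1-\sigma_j^2)$ and $w_r^{(s)}=\sum_j(\sigma_j^{-2}-1)$. Hence, when $d_s^2\le1/2$,
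\begin{equation}\label{geom}
\tfrac12I\preceq A_sA_s^\top\preceq I,\qquad \|A_s-\pol(A_s)\|_F\le d_s^2,\qquad d_s^2\le w_r^{(s)}\le2d_s^2 .
\end{equation}
In particular, $\hat H_r^{(s)}$ is asymptotically orthogonal if $d_s=o_p(1)$. The same holds for the columns, so it suffices to bound $d_s$ and $d_s'$.

Let $\Phi_{s,t}=U_s^\top Y_tV_s=A_s^\top F_tB_s+U_s^\top N_tV_s$. Positive scalars do not affect polar factors. Thus $U_{s+1}=\pol(M_s)$ and $V_{s+1}=\pol(M_s')$ for all $s\ge0$, where
\begin{equation}\label{dec}
\begin{aligned}
M_s&=\frac1T\sum_tY_tV_s\Phi_{s,t}^\top=U\{\cS_1(B_sB_s^\top)A_s+\rho_s\}+\Delta_s,
&\Delta_s&=\frac1T\sum_tN_tV_s\Phi_{s,t}^\top,\\
M_s'&=\frac1T\sum_tY_t^\top U_{s+1}\Phi_{s,t}=V\{\cS_2(A_{s+1}A_s^\top)B_s+\rho_s'\}+\Delta_s',
&\Delta_s'&=\frac1T\sum_tN_t^\top U_{s+1}\Phi_{s,t},
\end{aligned}
\end{equation}
with $\rho_s=T^{-1}\sum_tF_tB_s(U_s^\top N_tV_s)^\top$ and $\rho_s'=T^{-1}\sum_tF_t^\top A_{s+1}(U_s^\top N_tV_s)$.

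The target rates are, with $s\ge1$ in the second line,
\begin{align*}
a_1&=\frac1{\sqrt{Tp_2}\,\nu_2}+\frac1{p\nu_1\nu_2^2}=:\alpha+\beta,&
b_1&=\frac1{\sqrt{Tp_1}}+\frac1{p\nu_1\nu_2}+\frac{d_1}{\sqrt T},\\
a_{s+1}&=\frac1{\sqrt{Tp_2}}+\frac1p+\frac{d_s'}{\sqrt T},&
b_{s+1}&=\frac1{\sqrt{Tp_1}}+\frac1p+\frac{d_{s+1}}{\sqrt T}.
\end{align*}
They tend to zero uniformly in $s$, by Assumption \ref{A1} and because $d_s\le\sqrt{k_1}$ and $d_s'\le\sqrt{k_2}$. Lemma \ref{noise} provides one $\zeta=O_p(1)$ such that, for all $s\ge0$,
\begin{equation}\label{nb}
\|\Delta_s\|_F\le\zeta a_{s+1},\qquad\|\Delta_s'\|_F\le\zeta b_{s+1},\qquad\|\rho_s\|_F+\|\rho_s'\|_F\le\zeta/\sqrt T .
\end{equation}
The sum of these four norms is therefore at most some $\delta=o_p(1)$ that does not depend on $s$. Multiplying \eqref{dec} by $I-UU^\top$ and $I-VV^\top$, respectively, gives
\begin{equation}\label{basic}
d_{s+1}\le\frac{\|\Delta_s\|_F}{\nu_{\min}(M_s)},\qquad d_{s+1}'\le\frac{\|\Delta_s'\|_F}{\nu_{\min}(M_s')} .
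\end{equation}
It remains to bound the denominators from below. By Assumption \ref{A2}, there is a constant $\lambda\in(0,1]$ for which the event
\[
\lambda I\preceq\cS_i(I)\preceq\lambda^{-1}I\quad(i=1,2),\qquad \delta\le\lambda^2/32
\]
has probability tending to one. We work on this event.

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
As $B_0B_0^\top\succeq I$, we have $\cS_1(B_0B_0^\top)\succeq\lambda I$. Hence $\nu_{\min}(M_0)\ge\lambda-\delta\ge\lambda/2$, and $d_1=O_p(a_1)$ by \eqref{nb} and \eqref{basic}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
Lemma \ref{polar} gives $\|U_1-U\pol\{\cS_1(B_0B_0^\top)A_0\}\|_F\le2\delta/\lambda$, so $A_1A_0^\top=Q+o_p(1)$. Thus $\nu_{\min}(M_0')\ge\nu_{\min}\{\cS_2(Q)\}-o_p(1)$. By Condition N, $d_1'=O_p(\|\Delta_0'\|_F)=O_p(b_1)$, which is \eqref{c1}.

For \eqref{c1fine}, bound $\Delta_0'$ by Lemma \ref{extra}(1) instead. We have $d_1^2=O_p(\alpha^2+\beta^2)$, and
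\[
\frac{\alpha^2+\beta^2}T\Big(\frac1{p_2}+\frac1{\sqrt{p_1}}\Big)
\lesssim\frac{\alpha^2}{Tp_2}+\frac{\alpha^4}T+\frac1{Tp_1}+\frac{\beta^2}T
\lesssim\frac1{T^2p_2^2\nu_2^2}+\frac1{Tp_1}+\frac1{Tp\nu_1^2\nu_2^2},
\]
because $\alpha^2\lesssim1/p_2$ and $p\nu_2^2\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
By Theorem \ref{T1} and the hypothesis, $d_1,d_1'\le\lambda/4$ with probability tending to one. The rest is a deterministic induction. Suppose that $d_s,d_s'\le\lambda/4$, and put $S=\cS_1(B_sB_s^\top)$ and $O=\pol(A_s)$. By \eqref{geom} and \eqref{dec},
\[
\tfrac\lambda2I\preceq S\preceq\lambda^{-1}I,\qquad \|M_s-USO\|_F\le\delta+d_s^2/\lambda\le3\lambda/32 .
\]
The matrix $USO=(UO)(O^\top SO)$ has polar factor $UO$. Lemma \ref{polar} therefore gives $\|A_{s+1}-O\|_F\le3/8$. Since $\|A_s-O\|_F\le1/16$, we get $\|A_{s+1}A_s^\top-I\|_2\le1/2$. Hence, for every unit vector $x$,
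\[
x^\top\cS_2(A_{s+1}A_s^\top)x\ge\tfrac12x^\top\cS_2(I)x\ge\lambda/2 .
\]
So $S$ and $\cS_2(A_{s+1}A_s^\top)$ both have smallest singular value at least $\lambda/2$. By \eqref{dec}, $\nu_{\min}(M_s)$ and $\nu_{\min}(M_s')$ are at least $\lambda/4-\delta\ge\lambda/8$. Now \eqref{basic} gives $d_{s+1},d_{s+1}'\le8\delta/\lambda\le\lambda/4$, which closes the induction. It also gives
\[
d_{s+1}\le8\zeta a_{s+1}/\lambda,\qquad d_{s+1}'\le8\zeta b_{s+1}/\lambda\qquad\text{for all }s\ge1 .
\]
Square these inequalities and apply \eqref{geom}.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
By the choice of $\hat H_r^{(s)}$ and $\hat H_c^{(s)}$, the factor error is exactly $U_s^\top N_tV_s$, and
\[
\|U_s^\top N_tV_s\|_F\le\|U^\top N_tV\|_F+d_s\|N_tV\|_F+d_s'\|U^\top N_t\|_F+d_sd_s'\|N_t\|_F .
\]
Assumption \ref{A3}(1) gives $\E\|L^\top N_tK\|_F^2\le c\|L\|_F^2\|K\|_F^2/p$ for deterministic $L,K$. This proves \eqref{fac}.

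Assumption \ref{A1} gives $\alpha\lesssim p_2^{-1/2}$ and $\beta/\sqrt T\lesssim1/(p\nu_1\nu_2)\lesssim p^{-1/2}$. Hence $b_1=O_p(\theta)$, and then $a_s,b_s=O_p(\theta)$ for $s\ge2$ by the recurrence. For $s=1$, the bound \eqref{fac} is thus of order $(p_1^{-1/2}+\alpha+\beta)\{p_2^{-1/2}+(Tp_1)^{-1/2}\}$, which expands to the stated rate.

For the common components, \eqref{dec} gives
\[
U_s-U\hat H_r^{(s)}=U(A_s-\hat H_r^{(s)})+(I-UU^\top)\Delta_{s-1}(M_{s-1}^\top M_{s-1})^{-1/2}.
\]
Here $\|A_s-\hat H_r^{(s)}\|_F^2\le w_r^{(s)}$, the rows of $\sqrt{p_1}U$ are bounded, and the inverse square root is $O_p(1)$. By Lemma \ref{extra}(2), row $i$ of $\hat R^{(s)}-R\hat H_r^{(s)}$ is therefore $O_p(a_s+p^{-1/2})$. In the same way, row $j$ of $\hat C^{(s)}-C\hat H_c^{(s)}$ is $O_p(b_s+p^{-1/2})$. Finally,
\[
S_{t,ij}=(\iota_i^\top R\hat H_r^{(s)})\,\{(\hat H_r^{(s)})^{-1}F_t(\hat H_c^{(s)})^{-\top}\}\,(\iota_j^\top C\hat H_c^{(s)})^\top
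\]
is a product of three $O_p(1)$ terms. Replacing them one at a time by their estimates changes the product by $O_p(a_s+b_s+p^{-1/2})$, as required.
\end{proof}

\section{Lemmas and Proofs of the Propositions}

\begin{lemma}\label{noise}
There is a random variable $\zeta=O_p(1)$ such that \eqref{nb} holds for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $n_t,y_t,f_t$ be the vectorizations of $N_t,Y_t,F_t$. Then $T^{-1}\sum_tn_ty_t^\top=\Omega+\Gamma$, where
\[
\Omega=\frac1T\sum_t\E n_tn_t^\top,\qquad \Gamma=Z(V\otimes U)^\top+\Lambda,\qquad
Z=\frac1T\sum_tn_tf_t^\top,\qquad\Lambda=\frac1T\sum_tn_tn_t^\top-\Omega .
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum. By Assumption \ref{A3}, $\|\Omega\|_2\le c/p$, and the covariance matrix of the family $(e_{t,\ell}e_{t,m})_{t,\ell,m}$ has spectral norm at most $c$. Apply the latter fact and Assumption \ref{A4} column by column. For deterministic $J$ and $G=K\otimes L$, where $L$ has $p_1$ rows and $K$ has $p_2$ rows, we obtain
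\begin{equation}\label{mom}
\E\|G^\top\Lambda J\|_F^2\le\frac{c\|G\|_F^2\|J\|_F^2}{Tp^2},\qquad \E\|G^\top Z\|_F^2\le\frac{c\|G\|_F^2}{Tp}.
\end{equation}
Now fix $J=(I_{p_2},V_0)\otimes(I_{p_1},U_0)$. Assumption \ref{A1} gives $\|J\|_F^2\lesssim p$ and $\|(V\otimes U)^\top J\|_2\lesssim1$. Hence $g(L,K):=\|(K\otimes L)^\top\Gamma J\|_F$ satisfies
\begin{equation}\label{key}
\E\,g(L,K)^2\lesssim\frac{\|L\|_F^2\|K\|_F^2}{Tp}\qquad\text{for deterministic }L,K .
\end{equation}

For every $s\ge0$, we can write $V_s\otimes U_s=JO_s$ with $\|O_s\|_2=1$, using the identity blocks of $J$ if $s\ge1$ and the weight blocks if $s=0$. Consequently,
\[
\Psi_s:=\frac1T\sum_tn_t\Vc(\Phi_{s,t})^\top=\Gamma JO_s+\Omega(V_s\otimes U_s).
\]
For any $L,K$, random or not, the entries of $(K\otimes L)^\top\Psi_s$ are the sample cross moments between the entries of $L^\top N_tK$ and those of $\Phi_{s,t}$. Each entry of $L^\top\Delta_s$ or $K^\top\Delta_s'$ is a sum of $k_2$ or $k_1$ such moments, and no moment is used twice. Thus
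\begin{equation}\label{contr}
\|L^\top\Delta_s\|_F\lesssim\|(V_s\otimes L)^\top\Psi_s\|_F,\qquad
\|K^\top\Delta_s'\|_F\lesssim\|(K\otimes U_{s+1})^\top\Psi_s\|_F .
\end{equation}
Taking $L=I$ and $K=I$ gives
\[
\|\Delta_s\|_F\lesssim g(I,V_s)+\|U_s\|_F\|V_s\|_F^2/p,\qquad
\|\Delta_s'\|_F\lesssim g(U_{s+1},I)+\|U_s\|_F\|V_s\|_F/p .
\]
For $s\ge1$, split $V_s=VB_s+(V_s-VB_s)$, and split $U_s$ likewise. This yields
\[
g(I,V_s)\le g(I,V)+d_s'\,g(I,I),\qquad g(U_s,I)\le g(U,I)+d_s\,g(I,I).
\]
The entries of $\rho_s$ and $\rho_s'$ are bounded linear combinations of those of $(V_s\otimes U_s)^\top Z=O_s^\top J^\top Z$. We may therefore take $\zeta$ to be a constant multiple of
\[
1+\sqrt{Tp_2}\,\{\nu_2\,g(I,V_0)+g(I,V)\}+\sqrt{Tp_1}\,g(U,I)+\sqrt T\,\{g(I,I)+\|J^\top Z\|_F\},
\]
which has bounded second moment by \eqref{mom} and \eqref{key}.
\end{proof}

The next bound is classical; see Li (1995) and Li and Sun (2002). We include its proof.

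\begin{lemma}\label{polar}
If $M$ has full column rank, then $\|\pol(\tilde M)-\pol(M)\|_F\le2\|\tilde M-M\|_F/\nu_{\min}(M)$.
\end{lemma}

\begin{proof}
Let $D=\pol(M)-\pol(\tilde M)$ and $P=(M^\top M)^{1/2}$. Both polar factors have orthonormal columns, so $\tr(M^\top D)=\frac12\tr(DPD^\top)\ge\frac12\nu_{\min}(M)\|D\|_F^2$. By symmetry, $-\tr(\tilde M^\top D)\ge0$. Add the two inequalities and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{extra}
(1) Under \eqref{xi},
\[
\|\Delta_0'\|_F^2=O_p\Big\{\frac1{Tp_1}+\frac1{p^2\nu_1^2\nu_2^2}+\frac1{Tp\nu_1^2\nu_2^2}+\frac{d_1^2}T\Big(\frac1{p_2}+\frac1{\sqrt{p_1}}\Big)\Big\}.
\]
(2) For any $s\ge0$, $i$ and $j$,
\[
\sqrt{p_1}\|\iota_i^\top\Delta_s\|_2=O_p(a_{s+1}+p^{-1/2}),\qquad \sqrt{p_2}\|\iota_j^\top\Delta_s'\|_2=O_p(b_{s+1}+p^{-1/2}).
\]
\end{lemma}

\begin{proof}
(1) Let $D=U_1-UA_1$, and reshape column $q$ of $Z$ as a $p_1\times p_2$ matrix $Z_q$. The part of \eqref{contr} that produced the term $d_1/\sqrt T$ can instead be bounded by
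\[
\|(I\otimes D)^\top\Gamma(V_0\otimes U_0)\|_F\lesssim d_1\max_q\|Z_q\|_2+\|\Lambda(V_0\otimes U_0)\|_F .
\]
By \eqref{mom}, the last norm is $O_p\{1/(\sqrt{Tp}\,\nu_1\nu_2)\}$, and $\|\E Z_q^\top Z_q\|_2\le c/(Tp_2)$. By \eqref{xi}, each of the $p_2^2$ entries of $Z_q^\top Z_q$ has variance at most $cp_1/(Tp)^2$. Hence $\|Z_q\|_2^2=O_p\{1/(Tp_2)+1/(T\sqrt{p_1})\}$.

(2) Take $L=\sqrt{p_1}\iota_i$ and $K=\sqrt{p_2}\iota_j$ in \eqref{contr}. They have the same Frobenius norms as the identity matrices, so by \eqref{key} the terms involving $\Gamma$ keep their orders. For $s\ge1$, the terms involving $\Omega$ are $O\{(\sqrt{p_1}+\sqrt{p_2})/p\}=O(p^{-1/2})$. For $s=0$, the bounded weights and the row sums of $\Omega$ give $\|\Omega(V_0\otimes U_0)\|_{\max}\lesssim1/(p^{3/2}\nu_1\nu_2)$. Multiplying this matrix by $(I\otimes L)^\top$ or $(K\otimes I)^\top$ gives Frobenius norm $O\{1/(p\nu_1\nu_2)\}$. The remaining factors, $\|V_0\|_2\lesssim1/\nu_2$ and $\|U_1\|_2=1$, give the terms already present in $a_1$ and $b_1$.
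\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Recall that $Q=\pol\{\cS_1(B_0B_0^\top)A_0\}A_0^\top$.

(1) Let $\tau=\tr\Sigma_1=\tr\Sigma_2$. Uniformly over bounded $G$,
\[
\cS_1(G)=\tr(G\Sigma_2)\Sigma_1/\tau+o_p(1),\qquad \cS_2(G)=\tr(G\Sigma_1)\Sigma_2/\tau+o_p(1).
\]
Since $\tr(B_0B_0^\top\Sigma_2)\ge\tau$, Lemma \ref{polar} gives $Q=\pol(\Sigma_1A_0)A_0^\top+o_p(1)$. Up to $o_p(1)$, $\tr(Q\Sigma_1)$ is then the sum of the singular values of $\Sigma_1A_0$, which is at least $\nu_{\min}(\Sigma_1)$.

(2) Here $A_0=O+o(1)$ with $O=\pol(A_0)$. Since $\pol(SO)=O$ for positive definite $S$, Lemma \ref{polar} gives $Q=I+o_p(1)$.

(3) The determinant of $\cS_2(Q\nu_1/h_1)$ converges in probability to a real-analytic function of the invertible matrix $\bar H_1$. By (2), this function equals $\det\Sigma_2>0$ at every orthogonal matrix. Both connected components of the set of invertible matrices contain orthogonal matrices, so its zero set is null.

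In the modified update, $\Phi_{0,t}$ becomes $U_1^\top Y_tV_0$. The proof of Lemma \ref{noise} is unchanged, because $V_0\otimes U_1=JO$ with $\|O\|_2=1$, and $\|U_1\|_F\lesssim1/\nu_1$. The leading term of $M_0'$ becomes $V\cS_2(A_1A_1^\top)B_0$. By Theorem \ref{T1} and \eqref{geom}, its smallest singular value is at least $\lambda/2$ with probability tending to one. This gives \eqref{c1}, and the proof of Theorem \ref{T3} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $T$ be a multiple of 3, and let $p_1,p_2$ be multiples of 4. Choose $U\in\mathbb R^{p_1\times2}$ and $(v_1,v_2,v_3)\in\mathbb R^{p_2\times3}$ with orthonormal columns and entries $\pm p_1^{-1/2}$ and $\pm p_2^{-1/2}$, respectively. Put $V=(v_1,v_2)$ and
\[
x_1=\begin{pmatrix}1\\0\end{pmatrix},\quad x_2=\begin{pmatrix}1\\1\end{pmatrix},\quad
x_3=\frac1{\sqrt p}\begin{pmatrix}1\\2\end{pmatrix},\quad G=\begin{pmatrix}0&-2\\3&7\end{pmatrix}.
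\]
With independent uniform signs $\epsilon_t$, let $Y_t=\epsilon_tUx_jv_j^\top$ when $t\equiv j\pmod3$. This is model \eqref{model} with $F_t=\epsilon_tx_j\iota_j^\top$ and $E_t=0$ for $j=1,2$, and with $F_t=0$ and $E_t=\sqrt p\,Y_t$ for $j=3$. Take $W_1=RG$ and $W_2=\sqrt{p_2}(v_1+v_3,v_2)$, so that $H_1=G^\top$ and $H_2=I$.

The loadings, weights and factors have bounded entries, the factors are centered, and both $\cS_i(I)$ are fixed positive definite matrices. The errors are centered, independent over time and at most $3/\sqrt p$ in absolute value, so HZZ's sums of second moments are at most 9. The products $e_{t,\ell}e_{t,m}$ are nonrandom and $F_te_{t,\ell}=0$, so their remaining moment conditions hold trivially.

In this model, \eqref{dec} reads
\[
3M_s=U\sum_{j=1}^3\|V_s^\top v_j\|_2^2\,x_jx_j^\top A_s,\qquad
3M_s'=\sum_{j=1}^3(x_j^\top A_{s+1}A_s^\top x_j)\,v_jv_j^\top V_s .
\]
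At $s=0$, we have $\|V_0^\top v_j\|_2=1$ for each $j$ and $A_0=G/\nu_1$. The matrix
\[
\sum_jx_jx_j^\top G=\begin{pmatrix}3&3\\3&5\end{pmatrix}+\frac6p\begin{pmatrix}1&2\\2&4\end{pmatrix}
\]
is symmetric and positive definite, so $U_1=U$. The three numbers $x_j^\top G^\top x_j$ are $0$, $8$ and $30/p$. Thus $M_0'$ is a positive multiple of $(30v_3/p,\,8v_2)$, and $V_1=(v_3,v_2)$.

Now suppose that $U_s=U$ and $V_s=(v_3,v_2)$. Then $3M_s=U(x_2x_2^\top+x_3x_3^\top)$, so $U_{s+1}=U$. Next, $3M_s'=(\|x_3\|_2^2v_3,\|x_2\|_2^2v_2)$, so $V_{s+1}=V_s$. All these matrices have full column rank. Since $v_3$ is orthogonal to $V$, we have $d_s'=1$ for every $s\ge1$.
\end{proof}

\end{document}
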